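# WHAT ONE DEMONSTRATION IS WORTH: MINIMAX RATIOS FOR MASKED SKILL TRANSFER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent knows a source environment, some of its skills have been blocked, and its only evidence of the change is a few successful state-only demonstrations. We determine what fraction of the demonstrator's success probability it can guarantee. The source is a known finite MDP with horizon $H$ and arbitrary stochastic dynamics, using a blocked skill ends the episode in failure, and the demonstrator is arbitrary. With $k\le H$ blocked skills, the minimax fraction is $(\Theta(k/H))^{k}$ without a demonstration and $(\Theta(k/H))^{k/2}$ with one. With $N$ demonstrations it is $\Lambda^{-(1+o(1))k/(N+1)}$ as $\Lambda=H(N+1)/k$ grows. These bounds do not depend on the number of states or skills, and for $N\ge1$ they are attained by **Power-Mean Mask Planning (PMMP)**, which plans against random masks. If the blocked set is one of $M$ known candidates, one demonstration guarantees $2/(1+\sqrt M)$, which is exactly optimal when $M$ is a perfect square. Over candidate families of VC dimension $d$ and unbounded size, a positive guarantee exists if and only if $N\ge d$. The results are statistical: we do not give a polynomial-time algorithm.

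## 1 INTRODUCTION

A policy trained in one environment can fail in a nearly identical one because a door has been locked or an obstacle has moved. Masked Skill Token Training (MSTT; Feng et al., 2026) models such a change as a mask over discrete skills. It trains on random masks and reads the deployment mask off one observation-only demonstration. Its guarantee starts from a suitable mask and has an error term that vanishes only for deterministic skills. The step from demonstration to mask is not analyzed. This leaves the basic question open: *how much of a demonstrator's performance can one demonstration transfer?*

With deterministic dynamics, the agent can replay what it saw. With stochastic dynamics, it is thrown off the demonstrated path and must choose among skills that it has never seen used. Standard guarantees for learning from demonstrations bound an additive error by a complexity term divided by $N$, or by the square root of that quantity. They say nothing until $N$ exceeds the complexity, so they miss the regime in which MSTT operates.

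We study the problem for every $N$, assuming a known finite source, fatal blocking, and independent successful demonstrations. The answer is a root law. Up to constants in the base, the first demonstration takes the square root of the best guarantee available without data. The optimal learner uses the two ingredients of MSTT, but combines them differently. It fixes the demonstrated tokens as feasible, masks the others at random, and maximizes a negative power mean of the resulting values.

Our contributions are:

- For $k\le H$ blocked skills, we find the minimax ratio with a sharp exponent, independently of the numbers of states and skills (Theorem 1).
- For a list of $M$ candidate shifts, we give nearly matching necessary and sufficient conditions on the attainable ratios. For one demonstration and square $M$, we obtain the exact minimax value (Theorem 2).
- For families of VC dimension $d$, we show that exactly $d$ demonstrations are needed in the worst case for a guarantee independent of the family's size (Theorem 3).

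## 2 RELATED WORKS

**Transfer under Dynamics Shift.** DARC (Eysenbach et al., 2021) corrects rewards using target transitions with actions. Domain randomization (Peng et al., 2018) maximizes the mean return over sampled dynamics. Reboul et al. (2026) learn an action mask through interaction. Goel et al. (2026) allow arbitrary shifts and state-only target data, but assume a policy class and let the learner abstain. We use no target interaction and place no restriction on the demonstrator.

**Learning from Demonstrations.** Given a finite reward class $\mathcal R$, the method of Syed & Schapire (2007) has additive error of order $\sqrt{\log|\mathcal R|/N}$. Joshi et al. (2025), the closest learning-theoretic work, obtain $\log|\mathcal R|/N$ for optimal demonstrators in contextual bandits. Their bound for several guesses already suggests a root law when the demonstrator is always correct. Neither work conditions demonstrations on success, as we do. Russo (2026) analyzes the imitation of successful trajectories, and Chou et al. (2018) and Lindner et al. (2024) infer constraints from safe ones. We know of no published minimax ratio for a single demonstration under stochastic dynamics.

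**Borrowed Ideas.** Root laws are classical in authentication. Gilbert et al. (1974) proved a square-root bound on forging after one observed message, and Fåk (1979) treated several messages. Our hyperplane instance comes from that literature. There the encoding rule is known and the forger chooses its message. Here the demonstrator is unknown, may rarely succeed, and can be followed only through stochastic controls.

Our objective is an $\alpha$-fair welfare function (Mo & Walrand, 2000), and its exponent echoes the size principle of Tenenbaum & Griffiths (2001). Separating two small sets at random is the device behind the set-pair inequality of Bollobás (1965) and the replacement paths of Weimann & Yuster (2013). Proposition 2 uses the log-optimal betting argument of Kelly (1956). Theorem 3 locates a threshold that $\varepsilon$-net bounds (Haussler & Welzl, 1987) place at order $d$.

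## 3 SKILL-LEVEL TRANSFER WITH MASKED FEASIBILITY

**Source MDP and Skill Tokens.** The source is a finite MDP with horizon at most $H$, known to the learner. A *trajectory* $\tau$ is a sequence of states that has positive probability under some policy. Each transition $(s,s')$ carries a token from a finite set $\mathcal Z$, and many transitions may share a token. A known function $R(\tau)\in[0,1]$ gives the probability that $\tau$ counts as a success.

Policies may use the history and may randomize. We identify them with mixtures of deterministic history-dependent policies, so they form a simplex $\Pi$.

**Blocked Skills.** The target blocks an unknown set $B\subseteq\mathcal Z$. A transition whose token lies in $B$ sends the agent to a failure sink. We say that $\tau$ *avoids* $B$ if none of its tokens lies in $B$. The success probability in the target is

$$V_B(\pi)=\mathbb E_\pi\big[R(\tau)\,\mathbf 1\{\tau\text{ avoids }B\}\big],\tag{1}$$

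with the expectation taken in the source. This is affine in $\pi$ and nonincreasing in $B$. Giving each transition its own token recovers the blocking matrix of Feng et al. (2026).

**Demonstrations.** The demonstrator is any policy $\pi_E$ with $v:=V_B(\pi_E)>0$. The learner sees $N$ independent trajectories from its law conditioned on success,

$$Q(\tau)=\Pr\nolimits_{\pi_E}(\tau)\,R(\tau)\,\mathbf 1\{\tau\text{ avoids }B\}/v .\tag{2}$$

It sees no actions or failures, and it does not know $v$.

**Competitive Ratio.** If the learner outputs $\hat\pi$, its ratio is $X=V_B(\hat\pi)/v$. Define

$$\rho_N(k,H)=\inf_{\text{source}}\ \sup_{\text{learner}}\ \inf_{|B|\le k,\ \pi_E}\ \mathbb E[X].$$

**Theorem 1.** *Let $k\ge1$ and $\Lambda=H(N+1)/k$.*

*(a) Let $N\ge1$. For every source, every $|B|\le k$ and every demonstrator, Algorithm 1 with $q=1/(1+\Lambda)$ satisfies*

$$\mathbb E\big[X^{-(N+1)}\big]\le K:=\big(e(1+\Lambda)\big)^k .$$

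*(b) If $N\ge1$ and $k\le H$, then*

$$\big(e(1+\Lambda)\big)^{-\frac{k}{N+1}}\ \le\ \rho_N(k,H)\ \le\ \Big(\frac{\Lambda}{4e\ln^2\Lambda}\Big)^{-\frac{k}{N+1}} .$$

*(c) If $k\le H$, then*

$$\Big(\frac{k}{6H}\Big)^{k}\le\rho_0(k,H)\le\Big(\frac kH\Big)^{k},\qquad \Big(\frac{k}{9H}\Big)^{k/2}\le\rho_1(k,H)\le\Big(\frac{8k}{H}\Big)^{k/2}.$$

*The upper bounds on $\rho_N$ hold even for demonstrators that always succeed.*

Part (a) also gives a tail bound: with probability at least $1-\xi$, we have $X\ge(\xi/K)^{1/(N+1)}$. Part (b) determines $\ln(1/\rho_N)$ up to a factor $1+o(1)$ as $\Lambda\to\infty$, whether $N$ is fixed or growing. All proofs are in Appendix A.

## 4 POWER-MEAN PLANNING OVER RANDOM MASKS

### 4.1 THE LEARNER

---
**Algorithm 1** Power-Mean Mask Planning

**Require:** source, demonstrations $\tau_1,\dots,\tau_N$ with $N\ge1$, and a prior $w$ over subsets of $\mathcal Z$. By default, $w$ includes each token independently with probability $q$.

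1. $\mathcal C\leftarrow\{C: w(C)>0\text{ and every }\tau_i\text{ avoids }C\}$
2. **return** $\hat\pi\in\arg\min_{\pi\in\Pi}\ \sum_{C\in\mathcal C}w(C)\,V_C(\pi)^{-N}$

---

Step 2 is a convex program. Its exponent balances two effects. If a demonstration avoids a candidate $C$ with probability $a$, then $C$ survives step 1 with probability $a^N$. The demonstrator keeps at least a fraction $a$ of its value under $C$, so the term of $C$ at $\pi_E$ grows by at most $a^{-N}$. These factors cancel in expectation. First-order optimality of $\hat\pi$ then supplies one further power, which makes $N=1$ informative.

The learner need not identify $B$. The proof uses only the masks that contain $B$ and miss $N+1$ trajectories. Their prior mass depends on $k$, $H$ and $N$, but not on $|\mathcal Z|$.

### 4.2 ESTIMATED SOURCES AND OTHER GOALS

The guarantee tolerates a source model learned offline. In this subsection, $|B|\le k$ and $K$ is as in Theorem 1.

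**Proposition 1.** *Let $N\ge1$. Suppose that a model, fixed independently of the demonstrations, has trajectory law within total variation $\eta$ of the source under every policy. Let $\widehat V_C$ be its values. Algorithm 1, run with $\widehat V_C+\eta$ in place of $V_C$, satisfies $\mathbb E[V_B(\hat\pi)]\ge K^{-1/(N+1)}v-2\eta$.*

The demonstrations may also concern other starts and goals.

**Proposition 2.** *Consider finitely many tasks. Each is a known source of horizon at most $H$ on the same tokens, with its own demonstrator, and all share $B$. Suppose that the $N$ demonstrated tasks and the test task are drawn independently from one unknown distribution and revealed to the learner. Then some learner has $\mathbb E[X]\ge K^{-1/(N+1)}$, where $X$ is measured against the test task's demonstrator.*

## 5 STRUCTURED FAMILIES OF SHIFTS

**Can the ratio be found exactly?** Suppose that $B$ belongs to a known list $B_1,\dots,B_M$, whose members may have any size. Let $\sigma_N(M)$ be the minimax ratio over all sources and all such lists. Write $\kappa=N^N/(N+1)^{N+1}$.

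**Theorem 2.** *Let $N\ge1$ and $r_1,\dots,r_M\in(0,1]$.*

*(a) If*
$$\sum_{i}\frac{\kappa r_i^{N+1}}{1-r_i+\kappa r_i^{N+1}}\le1,$$
*then for every source and list, Algorithm 1 with a suitable prior has $\mathbb E[X]\ge r_i$ whenever $B=B_i$, for every demonstrator.*

*(b) If this guarantee is attainable for every source and list, then*
$$\sum_{i}\frac{\kappa r_i^{N+1}}{1-r_i+r_i/(N+1)}\le1 .$$

*(c) We have $\sigma_1(M)\ge 2/(1+\sqrt M)$, with equality when $M$ is a perfect square. For fixed $N$ and $M\to\infty$, $\sigma_N(M)=(1+o(1))(\kappa M)^{-1/(N+1)}$.*

For small ratios, both conditions reduce to $\sum_i\kappa r_i^{N+1}\le1$. This plays the role of Kraft's inequality: it describes how robustness can be divided among possible shifts.

**How many demonstrations does an unbounded family need?** A family $\mathcal B$ has *VC dimension at most $d$* if, for any $d+1$ trajectories, some index set $I\subseteq\{1,\dots,d+1\}$ is not realized. That is, no member of $\mathcal B$ is avoided by exactly the trajectories indexed by $I$.

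**Theorem 3.** *Let $d\ge1$.*

*(a) If $N\ge d$, then for every source and every known family $\mathcal B$ of VC dimension at most $d$, some learner has*
$$\mathbb E[X]\ge\frac1{8(d+1)4^d}$$
*for every $B\in\mathcal B$ and every demonstrator.*

*(b) If $N<d$, then for every $\varepsilon>0$ there are a source and a family of VC dimension at most $d$ on which every learner has $\mathbb E[X]\le\varepsilon$, for some $B$ and a demonstrator that always succeeds.*

**Would a standard rule do as well?** Three small examples show that the usual choices can fail.

*Allowing only demonstrated tokens.* Let the start state be uniform over $L$ states, each with a single route to the goal that carries its own token. An agent that refuses undemonstrated tokens succeeds with probability at most $N/L$, even when nothing is blocked.

*Maximizing the mean over $\mathcal C$.* Let $\emptyset$ and $\{z\}$ have equal prior weight, with $B=\{z\}$. A demonstrated safe route succeeds with probability $1/3$, and a shortcut through $z$ succeeds whenever $z$ is free. The mean prefers the shortcut, so $X=0$ for every $N$.

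*Maximizing the minimum over $\mathcal C$.* For $M\ge3$, take candidates $\emptyset,\{1\},\dots,\{M-1\}$, with $B=\emptyset$. The demonstrated action uses all these tokens except a uniformly random one, and then succeeds. A second action uses none of them and succeeds with probability $2/(M-1)$. After one demonstration, the max-min rule chooses the second action. Its ratio is $2/(M-1)$, whereas Theorem 2 guarantees $2/(1+\sqrt M)$.

## 6 CONCLUSION AND FUTURE WORK

With a known source and fatal blocking, successful demonstrations obey a root law, and planning against random masks attains it when the objective is a power mean of order $-N$. Several questions remain. The program in Algorithm 1 can have exponential size, and the learner of Theorem 3 is nonconstructive. We do not know the best constant in Theorem 3. Our hard instances use large state spaces and shared tokens, so better ratios may be possible under further structure. Nonfatal blocking is not treated.

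## APPENDIX

## A THEORETICAL ANALYSIS

### A.1 NOTATION AND BASIC LEMMAS

Write $[m]=\{1,\dots,m\}$. Fix $B$ and $\pi_E$. For $C\subseteq\mathcal Z$, let

$$a_C=Q(\tau\text{ avoids }C),\qquad x_C=V_C(\hat\pi)/v .$$

Thus $a_B=1$ and $x_B=X$. Counting only trajectories that avoid both $B$ and $C$ gives

$$V_C(\pi_E)\ge v\,a_C .\tag{3}$$

A set $C$ in the support of $w$ belongs to $\mathcal C$ with probability $a_C^N$. Hence, for every fixed collection $\mathcal A$ of sets,

$$\mathbb E\sum_{C\in\mathcal C\cap\mathcal A}w(C)\,a_C^{-N}\le w(\mathcal A).\tag{4}$$

Sets with $a_C=0$ almost surely do not appear in this sum.

**Lemma 1.** *Almost surely, $\hat\pi$ exists, $x_C>0$ for all $C\in\mathcal C$, and*

$$\sum_{C\in\mathcal C}w(C)\,a_C\,x_C^{-(N+1)}\ \le\ \sum_{C\in\mathcal C}w(C)\,x_C^{-N}.\tag{5}$$

*Proof.* Almost surely $a_C>0$ on $\mathcal C$, so by (3) the objective is finite at $\pi_E$. It is lower semicontinuous on the compact set $\Pi$. A minimizer therefore exists, and all its values on $\mathcal C$ are positive.

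The derivative of the objective along $(1-t)\hat\pi+t\pi_E$ is nonnegative at $t=0$. Since each $V_C$ is affine, this reads

$$\sum_{C\in\mathcal C}w(C)\frac{V_C(\pi_E)-V_C(\hat\pi)}{V_C(\hat\pi)^{N+1}}\le0 .$$

Apply (3) and multiply by $v^N$. $\square$

**Lemma 2.** *For $a,x>0$,*

$$x^{-N}\le\frac{N\,a\,x^{-(N+1)}+a^{-N}}{N+1}\qquad\text{and}\qquad x^{-N}-a\,x^{-(N+1)}\le\kappa\,a^{-N}.$$

*Proof.* The first is the weighted AM–GM inequality. The left side of the second is maximized at $x=(N+1)a/N$, where it equals $\kappa a^{-N}$. $\square$

All hard instances are built from one device, which we call a *stage*. The agent chooses an action, and the environment draws a set $S$ of tokens from a distribution that depends on that action. The agent then moves through states that record $S$ and a counter, using each token of $S$ once. A token that is never blocked pads the walk if necessary. A demonstration reveals $S$ but not the action. In these instances $R\equiv1$.

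**Lemma 3.** *Let $j\ge1$, $m\ge j+1$ and $\delta=1-j/(m-1)$. Let $U$ be the set of elements of $[m]$ missed by $N$ independent uniform $j$-subsets of $[m-1]$. There are a source of horizon $kj$ and a random set $B$ of size $k$, with a demonstrator that always succeeds, such that every learner has*

$$\mathbb E[X]\le\big(\delta+(1-\delta)\,\mathbb E[1/|U|]\big)^k ,$$

*where the expectation on the left includes $B$. If $\delta>0$, then $\mathbb E[1/|U|]\le 1/((m-1)\delta^N)$.*

*Proof.* Use $k$ consecutive stages, each with its own copy of the token set $[m]$. In stage $g$, action $a\in[m]$ draws a uniform $j$-subset $S_g$ of $[m]\setminus\{a\}$. One token $b_g$ of each stage is blocked, chosen uniformly and independently. The demonstrator plays $b_g$, so $v=1$.

Let $U_g$ be the tokens of stage $g$ missed by all demonstrations. The likelihood of the demonstrations is constant on $\prod_gU_g$ and zero elsewhere. Given the demonstrations, the $b_g$ are therefore independent and uniform on the $U_g$. The posterior mean value of a policy $\pi$ is

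$$\mathbb E_\pi\prod_{g=1}^k\Big(1-\frac{|S_g\cap U_g|}{|U_g|}\Big).$$

Whatever the past and the action, at least $|U_g|-1$ tokens of $U_g$ each enter $S_g$ with probability $1-\delta$. So the conditional mean of the $g$-th factor is at most $\delta+(1-\delta)/|U_g|$. Integrate the stages from last to first. The sizes $|U_g|$ are independent copies of $|U|$, which proves the first claim.

For the second, let $E_i$ be the event that $i\in[m-1]$ is missed, so that $\Pr(E_i)=\delta^N$. Put $Y=\sum_i\mathbf 1_{E_i}=|U|-1$. In each subset that contains $i$, replace $i$ by a uniform element of $[m-1]$ outside that subset. The new subsets have the law of the old ones conditioned on $E_i$. They miss at most $Y+1$ elements of $[m-1]$, since only $i$ can be newly missed. Hence $\mathbb E[1/Y\mid E_i]\ge\mathbb E[1/|U|]$, and

$$1\ge\Pr(Y\ge1)=\sum_{i=1}^{m-1}\Pr(E_i)\,\mathbb E[1/Y\mid E_i]\ge(m-1)\delta^N\,\mathbb E[1/|U|].\qquad\square$$

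### A.2 PROOF OF THEOREM 1

**Part (a).** Substitute the first inequality of Lemma 2 into the right side of (5) and rearrange. This gives

$$\sum_{C\in\mathcal C}w(C)\,a_C\,x_C^{-(N+1)}\le\sum_{C\in\mathcal C}w(C)\,a_C^{-N}.\tag{6}$$

By (4), the right side has expectation at most $1$.

On the left, keep only the sets $C\supseteq B$. For these, $x_C\le X$. Let $\tau_0\sim Q$ be a fresh trajectory. Then

$$\sum_{C\in\mathcal C,\ C\supseteq B}w(C)\,a_C=\mathbb E_{\tau_0}\ w\{C\supseteq B:\ \tau_0,\dots,\tau_N\text{ all avoid }C\}.$$

These $N+1$ trajectories use at most $n=H(N+1)$ tokens, none of which lies in $B$. Since $q=k/(k+n)$, the mass on the right is at least

$$q^k(1-q)^n=(1+n/k)^{-k}(1+k/n)^{-n}\ge K^{-1}.\tag{7}$$

Thus the left side of (6) is at least $X^{-(N+1)}/K$. Taking expectations proves (a).

**Part (b).** The lower bound follows from (a) by Jensen's inequality.

For the upper bound, let $j=\lfloor H/k\rfloor$, so that $j(N+1)\ge\Lambda/2$. Let $t=\ln\big(\Lambda/(4\ln^2\Lambda)\big)$. Since $\Lambda\ge2$, we have $t\le\ln\Lambda$. If $t\le0$, the claimed bound exceeds $1$, and it holds in any instance with $v=1$. Otherwise set

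$$\delta_0=e^{-t/(N+1)},\qquad y=\frac{j}{1-\delta_0},\qquad m-1=\lceil y\rceil .$$

The parameter $\delta$ of Lemma 3 then satisfies

$$0\le\delta-\delta_0\le\frac jy-\frac j{y+1}\le\frac{(1-\delta_0)^2}{j}.$$

Using $m-1=j/(1-\delta)$, the factor per stage in Lemma 3 is at most

$$\delta+\frac{(1-\delta)^2}{j\delta^N}\le\delta_0+\frac{2(1-\delta_0)^2}{j\delta_0^N}=\delta_0\Big(1+\frac{2(1-\delta_0)^2e^t}{j}\Big).$$

Now $1-\delta_0\le t/(N+1)$, so

$$\frac{2(1-\delta_0)^2e^t}{j}\le\frac{4t^2e^t}{\Lambda(N+1)}=\frac{t^2}{(N+1)\ln^2\Lambda}\le\frac1{N+1}.$$

The factor per stage is therefore at most $e^{-(t-1)/(N+1)}$. Its $k$-th power is the claimed bound.

**Part (c).** For $N=0$, draw $C$ from the default prior with $q=k/(k+H)$, and play an optimal policy $\pi_C$ for $V_C$. If $C\supseteq B$, then (3) gives

$$V_B(\pi_C)\ge V_C(\pi_C)\ge V_C(\pi_E)\ge v\,a_C .$$

The computation in (7), with $n=H$, yields $\mathbb E[X]\ge(e(1+H/k))^{-k}\ge(k/6H)^k$. Conversely, apply Lemma 3 with $j=\lfloor H/k\rfloor$ and $m=j+1$. Then $\delta=0$ and $|U|=j+1>H/k$, so $\rho_0\le(k/H)^k$.

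For $N=1$, part (b) gives $\rho_1\ge(e(1+2H/k))^{-k/2}\ge(k/9H)^{k/2}$. Conversely, take the same $j$, with $s=\lceil\sqrt j\,\rceil$ and $m=j+s$. Then $|U|=s$ and $\delta\le(s-1)/j\le1/\sqrt j$. The factor per stage is at most $2/\sqrt j\le\sqrt{8k/H}$. $\square$

### A.3 PROOF OF THEOREM 2

**Part (a).** We may assume that the $B_i$ are distinct. Choose a probability vector $w$ with $w(B_i)$ at least the $i$-th term of the sum. Define

$$f(x)=(1-x)_+\,x^{-(N+1)} .$$

The choice of $w$ means that $\kappa(1/w(B_i)-1)\le f(r_i)$.

Suppose that $B=B_i$. Separate the term $C=B$ in (5), and apply the second inequality of Lemma 2 to the other terms:

$$w(B)\,(1-X)X^{-(N+1)}\le\kappa\sum_{C\in\mathcal C\setminus\{B\}}w(C)\,a_C^{-N}.$$

The right side is nonnegative, so the inequality also holds with $w(B)f(X)$ on the left. By (4),

$$\mathbb E f(X)\le\kappa\big(1/w(B)-1\big)\le f(r_i).$$

The function $f$ is convex, being a product of nonnegative, nonincreasing convex functions. It is strictly decreasing on $(0,1]$. Jensen's inequality gives $\mathbb E[X]\ge r_i$.

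**Part (b).** Let $\alpha_i=Nr_i/(N+1)$. Use one stage with tokens and actions $[M]$, and let $B_i=\{i\}$. Action $l$ omits token $l$, and omits each other token $i$ independently with probability $\alpha_i$. Under $B_i$, the demonstrator plays $i$.

Let $P_0$ be the law of $N$ independent sets that omit every token $i$ independently with probability $\alpha_i$. Under $B_i$, the demonstrations have density $\alpha_i^{-N}\mathbf 1\{i\text{ is never used}\}$ with respect to $P_0$. Let $p_i$ be the probability that the learner plays $i$ when $B=B_i$. On each dataset its action probabilities sum to one, so

$$\sum_i\alpha_i^Np_i\le1 .$$

Its ratio under $B_i$ is $p_i+(1-p_i)\alpha_i$. For this to be at least $r_i$, we need $p_i\ge(r_i-\alpha_i)/(1-\alpha_i)$. Finally,

$$\alpha_i^N(r_i-\alpha_i)=\kappa r_i^{N+1},\qquad 1-\alpha_i=1-r_i+\frac{r_i}{N+1}.$$

Substituting proves (b).

**Part (c).** For $N=1$ we have $\kappa=1/4$, and the condition in (a) becomes $\sum_i\big(r_i/(2-r_i)\big)^2\le1$. It holds with equality at $r_i=2/(1+\sqrt M)$.

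Now let $M=s^2$. The case $s=1$ is immediate. For $s\ge2$, apply Lemma 3 with $k=1$, $m=M$ and $j=M-s$. This instance has $M$ candidates, $|U|=s$ and $\delta=1/(s+1)$. Every learner has ratio at most

$$\frac1{s+1}+\frac{s}{s+1}\cdot\frac1s=\frac2{s+1}$$

for some candidate.

For fixed $N$, set every $r_i=c(\kappa M)^{-1/(N+1)}$. As $M\to\infty$, the sums in (a) and (b) both tend to $c^{N+1}$. So every $c<1$ is eventually attainable, and no $c>1$ is. $\square$

### A.4 PROOF OF THEOREM 3

**Part (a).** Use only $d$ demonstrations, and let $c=1/(8(d+1)4^d)$. An *instance* is a pair $\omega=(B,\pi_E)$ with $B\in\mathcal B$ and $v>0$.

*Reduction to a prior.* Learners are maps from the finite set of datasets to $\Pi$, so they form a compact convex set. For each $\omega$, the expected ratio is an affine continuous function of the learner. Suppose that under every finitely supported prior on instances, some learner has average ratio at least $c$. The minimax theorem then gives a learner with ratio at least $c$ on any given finite set of instances. By compactness, one learner works for all instances. It therefore suffices to treat a fixed prior.

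*Posterior sampling.* Given the data, draw $\omega'=(B',\pi_E')$ from the posterior and play $\pi_E'$. Write $v'$ and $Q'$ for the value and demonstration law of $\omega'$. By (3), with the roles of the instances exchanged, the average ratio is at least

$$\mathbb E\Big[\frac{v'}{v}\,Q'(\tau\text{ avoids }B)\Big]\ge\mathbb E\big[\mathbf 1\{v'\ge v\}\,Q'(\tau\text{ avoids }B)\big]=:p .$$

Given the data, $\omega$ and $\omega'$ are independent and identically distributed. Exchanging them shows that

$$p=\Pr(v'\le v\text{ and a fresh }\tau\sim Q\text{ avoids }B').\tag{8}$$

*A small $p$ would realize every index set.* Draw $\omega$ from the prior and $\tau_1,\dots,\tau_{d+1}$ independently from $Q$. For each proper subset $I\subsetneq[d+1]$, form a dataset from $(\tau_i)_{i\in I}$ and $d-|I|$ further independent draws from $Q$. Let $\nu_I$ be the posterior given this dataset, and put

$$u_I=\nu_I\{\omega':v'\le v\},$$
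$$y_I=\nu_I\{\omega':v'\le v\text{ and }\tau_l\text{ avoids }B'\text{ for some }l\notin I\}.$$

Given that dataset, $v$ has the posterior law, and $u_I$ is its distribution function evaluated at $v$. Hence $\Pr(u_I\le t)\le t$ for all $t>0$. For $l\notin I$, the trajectory $\tau_l$ is independent of that dataset given $\omega$. So (8) gives $\mathbb E[y_I]\le(d+1-|I|)\,p$.

If $u_I>y_I$, some $B'$ in the support of $\nu_I$ is avoided by no $\tau_l$ with $l\notin I$. It is avoided by every $\tau_i$ with $i\in I$, because it is consistent with the dataset. Thus $I$ is realized. The full index set is realized by $B$. Since the VC dimension is at most $d$, almost surely $u_I\le y_I$ for some proper subset $I$. A union bound and Markov's inequality give

$$1\le\sum_{I}\big(\Pr(u_I\le t)+\Pr(y_I>t)\big)\le2^{d+1}t+\frac{(d+1)2^dp}{t}.$$

Taking $t=2^{-d-2}$ yields $p\ge c$.

**Part (b).** Let $\ell$ be a prime. Use one stage whose tokens and actions are the points of $\mathbb F_\ell^d$. Action $a$ draws a uniform affine hyperplane through $a$ and uses every token outside it. The family consists of the singletons $\{b\}$. Under $\{b\}$, the demonstrator plays $b$. A trajectory avoids $\{b\}$ exactly when its hyperplane contains $b$.

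Consider any $d+1$ hyperplanes. If they have no common point, the full index set is not realized. Otherwise, translate a common point to the origin. Their $d+1$ linear forms are dependent, so one hyperplane contains the intersection of the others. The index set omitting only that hyperplane is not realized. The VC dimension is therefore at most $d$.

Choose $b$ uniformly. Given $N<d$ demonstrations, it is uniform on the intersection of their hyperplanes, which has at least $\ell$ points. Any action equals $b$ with posterior probability at most $1/\ell$. An action other than $b$ succeeds with probability $(\ell^{d-1}-1)/(\ell^d-1)\le1/\ell$. The average ratio is at most $2/\ell$, which is below $\varepsilon$ for large $\ell$. $\square$

### A.5 PROOFS OF THE PROPOSITIONS

*Proof of Proposition 1.* Let $\widetilde V_C=\widehat V_C+\eta$. It is affine in $\pi$, nonincreasing in $C$, and satisfies $V_C\le\widetilde V_C\le V_C+2\eta$. In particular, it satisfies (3). These are the only properties of the values used in Lemma 1 and Theorem 1(a). Hence $\mathbb E[\widetilde V_B(\hat\pi)]\ge K^{-1/(N+1)}v$, and subtracting $2\eta$ proves the claim. $\square$

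*Proof of Proposition 2.* Consider $N+1$ independent tasks with demonstrations $\tau_0,\dots,\tau_N$. Write $V^t_C$ for values in task $t$, and $\pi_E^t$ and $v_t$ for its demonstrator and that demonstrator's target value.

Start from $W_0=w$, the prior of Theorem 1(a). Call $C$ *active* at time $t$ if $W_t(C)>0$ and $V_C^t$ is positive for some policy. Let $\pi_t$ maximize $\sum_{C\text{ active}}W_t(C)\ln V_C^t(\pi)$. Set $W_{t+1}(C)=W_t(C)/V^t_C(\pi_t)$ if $C$ is active and $\tau_t$ avoids it, and set $W_{t+1}(C)=0$ otherwise. By (3), any $C$ with $W_t(C)>0$ that $\tau_t$ avoids is almost surely active.

First-order optimality gives

$$\sum_{C\text{ active}}W_t(C)\frac{V^t_C(\pi_E^t)}{V^t_C(\pi_t)}\le\sum_CW_t(C).$$

Together with (3), this shows that $Y_t=v_0\cdots v_{t-1}\sum_CW_t(C)$ is a supermartingale with $Y_0=1$.

Let $X_t=V_B^t(\pi_t)/v_t$. In $Y_{N+1}$, keep only the sets $C\supseteq B$ avoided by all $N+1$ demonstrations. By (7), $Y_{N+1}\ge K^{-1}\prod_tX_t^{-1}$. Hence $\mathbb E\prod_tX_t^{-1}\le K$. The AM–GM and Jensen inequalities give

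$$\frac1{N+1}\sum_{t=0}^N\mathbb E[X_t]\ge\mathbb E\Big[\prod_{t=0}^NX_t^{1/(N+1)}\Big]\ge K^{-1/(N+1)}.$$

The learner chooses $t$ uniformly from $\{0,\dots,N\}$, performs the updates for its first $t$ demonstrations, and computes $\pi_t$ for the test task. Given $t$, its ratio has the law of $X_t$. $\square$
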